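# Sharp moment orders for the bivariate Markov modulated Poisson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yera et al. (2021) model times and distances between failures by a two-state Markov modulated Poisson process with Marshall–Olkin increments, and leave open its characterization by moments. This paper solves that problem and its extension to $m$ states. For stationary irreducible processes whose states have pairwise distinct parameters, the least order of joint moments that determines every process is $5$ if $m=2$ and $4m-4$ if $m\ge3$. The lower bounds hold even when moments at all lags are available. For $m\ge3$ they come from processes with Poisson marginals and no common shocks, built from an electrostatic equilibrium. If every state has a common shock, the least order lies between $2m$ and $2m+6$. The eleven moments used so far to fit the two-state model do not always determine it, even when the inter-failure times are autocorrelated. In the autocorrelated case a different set of eight moments does.

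## List of acronyms

- **ABC**: Approximate Bayesian computation
- **BVE**: Marshall–Olkin bivariate exponential distribution
- **MAP**: Markovian arrival process
- **MMPP$_m$**: Markov modulated Poisson process with $m$ states

## 1. Introduction

The wear of a vehicle is recorded on two scales, time and distance. To analyze failures of train doors, Yera et al. (2021) replaced the exponential sojourns of the MMPP$_2$ by BVE vectors. The resulting law has a singular component, so they avoid the likelihood. Instead they match eight marginal moments and then run an ABC algorithm on three cross moments. Their experiments suggest that these eleven quantities characterize the process, and they list the characterization by moments as an open problem.

The univariate question is well understood. Three moments and one autocorrelation determine a nondegenerate MAP with two states (Bodrog et al., 2008). A non-redundant MAP with $m$ states is determined by marginal and lag-one moments of order at most $2m-1$ (Telek and Horváth, 2007). Moment methods have also been developed for marked arrivals (Buchholz et al., 2010) and for two-state batch arrivals (Yera et al., 2019). These results do not settle the bivariate case. Both marginals can be Poisson, and hence carry no trace of the modulation, while the dependence between them is modulated. To our knowledge, no finite characterizing order has been established for the bivariate process.

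This paper makes two contributions. The first is the exact order for every number of states, assuming that the states have distinct parameters. It equals $5$ for two states and $4m-4$ for $m\ge3$, about twice the univariate value. The main difficulty is the lower bound. The failure probability of a state enters both its increments and the diagonal of the modulating generator, so two distributions with equal moments do not directly give two admissible processes. We resolve this by combining two classical tools: the quadrature formulas of quasi-orthogonal polynomials (Shohat, 1937) and the electrostatic method of Stieltjes (Szegő, 1975, Section 6.7).

The second contribution concerns two-state inference. We disprove the characterization by the eleven moments and give a set of minimum size for processes with autocorrelated inter-failure times.

Section 2 presents a motivating example. Section 3 defines the process and derives a matrix representation. Section 4 states the main results, Section 5 treats two-state inference, and Section 6 concludes. The longer proofs are in the appendices.

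## 2. Case study

In the notation of Yera et al. (2021), let $a=b=1/2$ be the switching probabilities, and let $\boldsymbol\lambda,\boldsymbol\omega$ be the BVE parameters of the two states. Consider the following processes.

| | $\boldsymbol\lambda$ | $\boldsymbol\omega$ |
|---|---|---|
| $B$ | $(7,7,10)/17$ | $(26,26,20)/69$ |
| $\tilde B$ | $(1,1,22)/23$ | $(34,34,4)/57$ |

The correlation of the increments in the first state is $5/12$ for $B$ and $11/12$ for $\tilde B$. Nevertheless, the two processes have the same marginal processes, with positive autocorrelation. They also have the same $E(TK)$, $E(T^2K)$ and $E(TK^2)$, where $T$ and $K$ are the time and distance between failures. All eleven moments therefore coincide, as verified in Section 5. This raises the question of how high the order of the moments must be to exclude every such coincidence.

## 3. A bivariate Markov modulated Poisson process with $m$ states

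### 3.1. Preliminaries

The distribution $BVE(\lambda_1,\lambda_2,\lambda_3)$, with $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$, has survival function $\exp\{-\lambda_1t_1-\lambda_2t_2-\lambda_3\max(t_1,t_2)\}$. It has a *common shock* if $\lambda_3>0$. Put
$$u=\frac1{\lambda_1+\lambda_3},\qquad v=\frac1{\lambda_2+\lambda_3},\qquad h=\frac1{\lambda_1+\lambda_2+\lambda_3},\qquad \rho=\lambda_3h\in[0,1).$$
Then $h=(1+\rho)uv/(u+v)$. The Laplace transform (Marshall and Olkin, 1967) is
$$f(s,t)=\frac{1+h(s+t)+\rho uv\,st}{(1+us)(1+vt)(1+h(s+t))}.\tag{1}$$

### 3.2. The bivariate MMPP$_m$

Let $m\ge2$. Let $(p_{ij})$ be an irreducible nonnegative $m\times m$ matrix with zero diagonal and with $q_i=1-\sum_jp_{ij}>0$. Each visit to state $i$ adds an independent $BVE(\boldsymbol\lambda^{(i)})$ vector to the accumulated time and distance. Then either a failure occurs and the state is kept, with probability $q_i$, or the process moves to $j$ without failure, with probability $p_{ij}$.

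Let $(T_n,K_n)$ be the time and distance between failures $n-1$ and $n$. This sequence is taken to be stationary. For $m=2$ this is the model of Yera et al. (2021), with $a=p_{12}$ and $b=p_{21}$ in $(0,1)$.

**Definition 1.** The class $\mathcal B_m$ consists of the processes whose pairs $(\boldsymbol\lambda^{(i)},q_i)$, $i=1,\dots,m$, are pairwise distinct. Two processes *agree to order $k$* if they have the same moments
$$E\big(T_1^{a_1}K_1^{b_1}\cdots T_n^{a_n}K_n^{b_n}\big)\qquad\text{for all }n\ge1\text{ and }\sum_j(a_j+b_j)\le k.$$

We describe a state by the coordinates
$$\xi=(x,y,z,w)=\big(u/q,\ v/q,\ q(1-\rho),\ q\rho\big).$$
They determine $q=z+w$ and $\boldsymbol\lambda$. Always $z>0$, and $w>0$ exactly when there is a common shock. We also write
$$H=z+2w,\qquad \psi=zw,\qquad\text{so that}\quad h=\frac{Hxy}{x+y}.$$

### 3.3. Matrix representation

Define $A_{ij}=p_{ij}/q_i$ for $j\ne i$, and $A_{ii}=1-1/q_i$. Then $A$ is an irreducible generator. Conversely, every irreducible generator arises in this way, with $q_i=(1-A_{ii})^{-1}$. Let $\phi$ be its stationary probability vector, $e$ the column of ones, and $Q=\operatorname{diag}(q_i)$.

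For each state put $g=(1/f-1)/q$. From (1),
$$g(s,t)=xs+yt+xy\,st\,\frac{z+q(h-wx)s+q(h-wy)t}{1+h(s+t)+qwxy\,st}.\tag{2}$$
Let $G(s,t)$ be the diagonal matrix of these $m$ functions.

**Proposition 1.** *With $M(s,t)=(I-A+G(s,t))^{-1}$,*
$$E\,e^{-\sum_{j\le n}(s_jT_j+t_jK_j)}=\phi\,M(s_1,t_1)\cdots M(s_n,t_n)\,e.$$

*Proof.* Let $M_{ij}$ be the transform of $(T_1,K_1)$, starting from $i$, on the event that the failure occurs in $j$. Conditioning on the first visit gives $M=\operatorname{diag}(f_i)\,(Q+(p_{ij})M)$, whose solution is the stated matrix. The states at failures have transition matrix $M(0,0)=(I-A)^{-1}$, with stationary vector $\phi$. ∎

For $\nu=(\nu_1,\nu_2)$, let $g_\nu$, $G_\nu$ and $M_\nu$ be the Taylor coefficients of $s^{\nu_1}t^{\nu_2}$, and assign them the *weight* $|\nu|=\nu_1+\nu_2$. By (2), for $j\ge0$,
$$\begin{gathered}g_{10}=x,\qquad g_{01}=y,\qquad g_{11}=xyz,\\ g_{j+2,1}=xyw(h-qx)(-h)^j,\qquad g_{1,j+2}=xyw(h-qy)(-h)^j.\end{gathered}\tag{3}$$
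A *word* is a formal product of the symbols $A$ and $G_\nu$. Its weight is the sum of the weights of its factors, with $A$ having weight zero.

**Lemma 1.** *Two processes agree to order $k$ if and only if they give the same value to $\phi\,\mathsf W e$ for every word $\mathsf W$ of weight at most $k$.*

*Proof.* Replace each matrix by the direct sum of its versions for the two processes. By Proposition 1, agreement to order $k$ means that the functional $Z\mapsto(\phi,-\tilde\phi)Ze$ vanishes on the span of the products of the $M_\nu$ of total weight at most $k$.

By the Cayley–Hamilton theorem, each of $A$ and $M_{00}=(I-A)^{-1}$ is a polynomial in the other. Inverting power series expresses $M_\nu$ through words of weight $|\nu|$. It also expresses $G_\nu$ through products of the coefficients of $M$ of total weight $|\nu|$. Hence the span above equals the span of the words of weight at most $k$. ∎

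**Remark 1.** Powers of $M_{00}$ above $2m-1$ are redundant in this proof, and factors $M_{00}$ at either end can be deleted. Agreement to order $k$ therefore needs to be checked only on the first $2mk$ failures, which involves finitely many moments.

## 4. Characterization by moments

Let $k^*(m)$ be the least $k$ such that any two members of $\mathcal B_m$ that agree to order $k$ coincide up to a relabelling of the states.

**Theorem 1.** *We have*
$$k^*(2)=5,\qquad k^*(m)=4m-4\quad\text{for }m\ge3.$$

**Theorem 2.** *A member of $\mathcal B_m$ with a common shock in every state is determined within $\mathcal B_m$, up to relabelling, by its moments of order at most $2m+6$. For every $m\ge2$, two such processes with different laws agree to order $2m-1$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The lower bounds rest on the following construction.

**Proposition 2.** *For every $m\ge2$ there are $m\times m$ generators $A,\tilde A$, with positive off-diagonal entries, such that:*

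1. *the $2m$ numbers $q_i=(1-A_{ii})^{-1}$ and $\tilde q_i=(1-\tilde A_{ii})^{-1}$ are all different;*
2. *$\phi\,\mathsf W(A,Q)e=\tilde\phi\,\mathsf W(\tilde A,\tilde Q)e$ for every product $\mathsf W$ that contains at most $2m-3$ factors $Q$ and any number of factors $A$.*

**Remark 2.** For $m=2$, the upper bound holds without assuming that the states are distinct. It therefore strengthens the identifiability theorem of Yera et al. (2021) from equality of all finite-dimensional laws to equality of finitely many moments. Their proof applies Rydén (1996) to the marginals, which requires distinct arrival intensities. No such condition is needed here.

## 5. Inference for the bivariate MMPP$_2$

For two states, $R=(I-A)^{-1}$ is self-adjoint in $L^2(\phi)$, and
$$R=e\phi+r(I-e\phi),\qquad r=(1-\operatorname{tr}A)^{-1}.$$
Let $\bar x$, $V$ and $V_3$ be the mean, the variance and the third central moment of $x$ under $\phi$. Expanding $M=R-RGR+RGRGR-\cdots$ gives
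$$\begin{aligned}ET_1&=\bar x,& ET_1^2&=2(\bar x^2+rV),\\ E(T_1T_2)&=\bar x^2+r^2V,& ET_1^3&=6\{\bar x^3+(2r+r^2)\bar xV+r^2V_3\}.\end{aligned}\tag{4}$$

We first verify the case study. Both processes have $q_1=q_2=1/2$ and $x=y=(2,3)$, so their marginal processes coincide. Here $r=1/3$, and (4) gives the lag-one autocorrelation $1/231$. The processes differ in
$$z=(7/24,\,13/36),\qquad \tilde z=(1/24,\,17/36).$$
When $x=y$, (3) gives $g_{21}=g_{12}=-x^3wz/2$. Thus $E(TK)$ and $E(T^2K)=E(TK^2)$ depend on $z$ only through, respectively,
$$\sum_i\phi_ix_i^2z_i\qquad\text{and}\qquad\sum_i\phi_i\Big\{\tfrac12x_i^3z_i\big(\tfrac12-z_i\big)+2x_i^2z_i(Rx)_i\Big\}.$$
Since $\phi=(1/2,1/2)$ and $Rx=(7/3,8/3)$, these sums equal $53/24$ and $2275/192$ for both processes.

In the autocorrelated case the ambiguity is removed by using cross moments of successive failures.

**Proposition 3.** *Suppose that $\operatorname{Cov}(T_1,T_2)\ne0$. Then the eight moments*
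$$ET_1,\quad ET_1^2,\quad ET_1^3,\quad E(T_1T_2),\quad EK_1,\quad E(T_1K_2),\quad E(T_1K_1),\quad E(T_1K_1T_2)$$
*determine a bivariate MMPP$_2$ among all two-state processes, up to relabelling. No seven moments determine all such processes.*

*Proof.* Any process with these moments has $V>0$. Equations (4) then give $r,\bar x,V,V_3$. These determine the two-point law of $x$, hence $x_i$, $\phi_i$ and $A=(1/r-1)(e\phi-I)$.

A diagonal matrix $D$ is determined by $\phi De$ together with
$$\phi G_{10}R^2De=\phi DR^2G_{10}e=\bar x\,\phi De+r^2\operatorname{Cov}_\phi(x,D).$$
For $D=G_{01}$, these two quantities are $EK_1$ and $E(T_1K_2)$. For $D=G_{11}$, they are $-E(T_1K_1)$ and $-E(T_1K_1T_2)$ plus terms already determined. This gives $y_i$, $z_i$ and $w_i=q_i-z_i$.

Finally, the parameters with $x_1<x_2$ and two common shocks form an open subset of $\mathbb R^8$. By invariance of domain, it admits no continuous injection into $\mathbb R^7$. ∎

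At the population level, this proof recovers the shock parameters by solving a linear system, with no simulation step.

## 6. Conclusions

For the bivariate MMPP$_m$ with distinct states, moments of order $5$ for $m=2$, and $4m-4$ for $m\ge3$, determine the process. No lower order does so for the whole class, whatever lags are used. Consequently, for any moment-matching or ABC criterion built on moments of lower order, there are two different processes with the same population summaries.

The results concern exact moments and the worst case over the class. They do not describe finite-sample error. When every state has a common shock and $m\ge3$, we have only located the least order between $2m$ and $\min(4m-4,\,2m+6)$. Its exact value remains open.

## Appendix A. Proof of the upper bounds

Regard the $g_\nu$ as functions of the state $\xi$. Let $\mathcal V_k$ be the real span of their products of total weight at most $k$, including the constants. If two processes agree to order $k$, then by Lemma 1 they give the same values to
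$$\sum_i\phi_iF(\xi_i)\quad(F\in\mathcal V_k)\qquad\text{and}\qquad\sum_{i,l}\phi_iF(\xi_i)A_{il}F'(\xi_l)\quad(F\in\mathcal V_j,\ F'\in\mathcal V_{k-j}).\tag{A.1}$$

### A.1. Separating states

Call a set of states with fixed $(x,y)$ a *fibre*. We say that a function on a set of states *has weight $k$* if it is the restriction of a member of $\mathcal V_k$. Weights add under multiplication. We use four facts.

**(F1)** *The functions $x$ and $y$ have weight $1$.*

**(F2)** *On a fibre, $z$ has weight $2$ and $\psi H^j$ has weight $j+3$.*

Both follow from (3), since
$$\frac{g_{j+2,1}}x+\frac{g_{1,j+2}}y=-xy\,\psi\,(-h)^j.$$
In particular, a fibre embeds in the $(z,\psi)$-plane, and the equation of any line in that plane has weight $3$.

**(F3)** *With $x,y,z$ fixed, every polynomial in $w$ of degree $j$ has weight $j+2$.*

Indeed, $\psi H^l$ then has degree exactly $l+1$ in $w$.

**(F4)** *With $x,y,H$ fixed, every polynomial in $z$ of degree $j$ has weight $j+1$.*

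Here $h$ is constant, $q=(H+z)/2$ and $w=(H-z)/2$. Hence $qw$, $q(h-wx)$ and $q(h-wy)$ have degree exactly two in $z$. The coefficient of $s^it^l$ in the reciprocal of the denominator in (2) has degree exactly $2\min(i,l)$ in $z$. It follows that $g_{l+1,l+1}$ has degree exactly $2l+1$ and $g_{l+2,l+1}$ has degree exactly $2l+2$, which proves (F4).

A function *isolates* $\xi$ in a finite set $S$ if it is nonzero at $\xi$ and vanishes on the rest of $S$. To *remove* a point is to multiply by a function that vanishes there but not at $\xi$.

**Lemma 2.** *Let $S$ be a set of $n\ge2$ states.*

*(a) Every point of $S$ is isolated with weight $3$ if $n=2$, and with weight $2n-2$ if $n\ge3$.*

*(b) If $(x,y,w)$ is not constant on $S$, then some point is isolated with weight $5$ if $n=4$, and with weight $2n-4$ if $n\ge6$.*

*(c) Every point with $w>0$ is isolated with weight $n+3$.*

*Proof.* (a) Fix $\xi$. A point in another fibre is removed with weight $1$. A point in the same fibre with a different $z$ is removed with weight $2$. If $j\ge1$ other points share $(x,y,z)$ with $\xi$, then (F3) removes them together with weight $j+2$.

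This proves the claim unless $j=1$ and $n\ge3$. In that case, a point in another fibre, if there is one, saves the missing unit. Otherwise, take the line through the point sharing $z$ with $\xi$ and any third point. It misses $\xi$ and removes two points with weight $3$.

(b) Suppose first that $S$ meets several fibres. Choose $\xi$ in a fibre that contains $n_1\le n/2$ points of $S$. By (F1) and (a), weight
$$(n-n_1)+(2n_1-1)\le 3n/2-1$$
suffices. This is within the stated bounds.

Now let $S$ lie in one fibre, viewed in the $(z,\psi)$-plane. There are four cases.

- *Three points lie on a line that does not contain $S$.* Choose $\xi$ off that line and remove the three points with weight $3$. This finishes the case $n=4$. For $n\ge6$, (a) gives total weight $3+2(n-4)=2n-5$.
- *No three points are collinear.* Fix any $\xi$. At most one other point has the same $z$. Remove a pair of points by their line, including that point if it exists. If $n\ge6$, remove a second pair in the same way. Each remaining point costs $2$. The total is $5$ for $n=4$ and $2n-4$ for $n\ge6$.
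- *The coordinate $z$ is constant on $S$.* By (F3), weight $n+1$ suffices.
- *The set $S$ lies on a line $\psi=c_0+c_1z$.* Since $w=c_1+c_0/z$ is not constant, $c_0\ne0$. On this line $\psi H=\psi z+2\psi^2/z$ equals $2c_0^2/z$ plus a polynomial in $z$ of degree at most two. So $1/z,1,z,z^2$ all have weight $4$, and a combination of them removes any three points. Each remaining point costs $2$, for a total of $2n-4$.

(c) Remove the points in other fibres with weight $1$ each. Suppose that the fibre of $\xi$ contains $n_1$ points with a different $H$ and $n_2$ other points with the same $H$. The first group is removed by $\psi\prod(H-H(\xi'))$, which has weight $n_1+3$ and is nonzero at $\xi$. The second group has values of $z$ different from that of $\xi$, so (F4) removes it with weight $n_2+1$. The total is at most $(n-1)+4$. ∎

### A.2. The exceptional configuration

Part (b) leaves out one configuration. It is settled by the link between $Q$ and the diagonal of $A$.

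**Lemma 3.** *Suppose that two members of $\mathcal B_m$ agree to order $4m-4$, and that all their states have the same $(x,y,w)$. Then they have the same set of states.*

*Proof.* On these states $q=z+w$ has weight $2$, and within each process the $q_i$ are distinct. By (A.1), the measures $\sum\phi_i\delta_{q_i}$ and $\sum\tilde\phi_i\delta_{\tilde q_i}$ have the same moments through degree $2m-2$. They therefore have the same orthonormal polynomials $\pi_0,\dots,\pi_{m-1}$.

By (A.1) again,
$$m-\operatorname{tr}Q^{-1}=\operatorname{tr}A=\sum_{j=0}^{m-1}\phi\,\pi_j(Q)A\,\pi_j(Q)e$$
is the same for both processes.

Let $J_{jl}=\phi\,\pi_j(Q)Q\pi_l(Q)e$, for $0\le j,l\le m-1$, and define $\tilde J$ likewise. These matrices are positive definite and similar to $Q$ and $\tilde Q$. They can differ only in the last diagonal entry. The trace of the inverse is strictly decreasing in that entry, and $\operatorname{tr}J^{-1}=\operatorname{tr}\tilde J^{-1}$. Hence $J=\tilde J$, so $Q$ and $\tilde Q$ have the same eigenvalues. ∎

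### A.3. Completion of the proofs

For two processes, put
$$\Delta=\sum_i\phi_i\delta_{\xi_i}-\sum_i\tilde\phi_i\delta_{\tilde\xi_i}.$$
Let $S$ be the support of $\Delta$ and $n=|S|\le2m$. If the processes agree to order $k$, then $\Delta$ annihilates $\mathcal V_k$. No point of $S$ can then be isolated with weight $k$.

*Theorem 1.* Take $k=5$ for $m=2$, and $k=4m-4$ for $m\ge3$. Suppose that $\Delta\ne0$. Its total mass is zero, so $n\ge2$. Lemma 2(a) forces $n=2m$, which means that the $2m$ states are all different. Lemma 2(b) forces $(x,y,w)$ to be constant on $S$. This contradicts Lemma 3. Hence $\Delta=0$.

For $m=2$, the two processes thus have the same states, even if repetition is allowed, and $q_1,q_2$ determine $A$. For $m\ge3$, label the states alike, so that $\phi=\tilde\phi$. By Lemma 2(a), the indicator of each state has weight $2m-2$. Using two indicators in (A.1) gives $\phi_iA_{il}=\phi_i\tilde A_{il}$ for all $i,l$.

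*Theorem 2.* Take $k=2m+6$. By Lemma 2(c), $S$ contains no point with $w>0$. So each state of the first process is a state of the second, with the same stationary probability, and $\Delta=0$. By Lemma 2(c), the indicators of the states have weight $m+3$. Then (A.1) gives $A=\tilde A$. ∎

## Appendix B. Proof of the lower bounds

### B.1. Proof of Proposition 2

**Step 1: an equilibrium.** Put $L=1+1/m$. For $\beta>0$, choose a maximizer of
$$\mathcal E_\beta(\tau)=\prod_{i<j}(\tau_j-\tau_i)^2\prod_i\frac{(\tau_i-1)^\beta(L-\tau_i)^\beta}{\tau_i}$$
over $1\le\tau_1\le\dots\le\tau_m\le L$. The function vanishes on the boundary and is positive inside, so the maximizer is interior. With $P(X)=\prod_i(X-\tau_i)$, the critical point equations are
$$\frac{P''(\tau_i)}{P'(\tau_i)}=\frac1{\tau_i}-\frac\beta{\tau_i-1}-\frac\beta{\tau_i-L}.\tag{B.1}$$

Define
$$d=\sum_i\Big(1-\frac1{\tau_i}\Big),\qquad \phi_i=\frac{1-1/\tau_i}{d},\qquad \mu=\sum_i\phi_i\delta_{\tau_i}.$$
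Then $0<d<m/(m+1)$, and $\mu$ is a probability measure. Let $Y$ be its monic orthogonal polynomial of degree $m-1$, and put $\ell=\int Y^2d\mu$. Integrating $Y$ against the Lagrange polynomial of $\tau_i$ gives
$$\phi_i=\frac{\ell}{P'(\tau_i)Y(\tau_i)}.\tag{B.2}$$

**Step 2: a polynomial identity.** Put
$$W=P'Y-PY',\qquad U=d\ell X-(X-1)W,\qquad \Lambda=(\beta-1)(X-L)+\beta(X-1).$$
We claim that
$$(X-L)\,U=\Lambda PY-2\beta P^2.\tag{B.3}$$

At $\tau_i$ we have $W=P'Y=d\ell\tau_i/(\tau_i-1)$ by (B.2), so $U(\tau_i)=0$. Also $W'=P''Y$ there. By (B.1), at $\tau_i$,
$$U'=P'Y\left\{\frac{\tau_i-1}{\tau_i}-1-(\tau_i-1)\frac{P''}{P'}\right\}=\frac{\Lambda P'Y}{\tau_i-L}.$$
Thus $(X-L)U-\Lambda PY$ is divisible by $P^2$. Since $W$ is monic of degree $2m-2$, this difference has degree $2m$ and leading coefficient $-1-(2\beta-1)=-2\beta$. This proves (B.3).

**Step 3: a second measure.** Define
$$\sigma=\frac{\beta(L+1)-(L-1)}{2\beta L},\qquad \tilde P=\frac{P-\sigma(X-L)Y}{1-\sigma},\qquad \tilde\ell=\frac\ell{1-\sigma}.$$
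The number $\sigma$ vanishes only at $\beta_0=(L-1)/(L+1)$. Let $\beta\to\beta_0$, with $\beta\ne\beta_0$, along a sequence for which the chosen maximizers converge. By continuity their limit maximizes $\mathcal E_{\beta_0}$, so it is interior. Consequently $d$, $\ell$ and the $\phi_i$ have positive limits, the limit of $d$ is below $1$, $Y$ converges, and $\sigma\to0$ with $\sigma\ne0$.

Far enough along this sequence, the monic polynomial $\tilde P$ has simple zeros $\tilde\tau_i\in(1,L)$ close to the $\tau_i$, and the numbers
$$\tilde\phi_i=\frac{\tilde\ell}{\tilde P'(\tilde\tau_i)Y(\tilde\tau_i)}$$
are positive and close to the $\phi_i$. No $\tau_j$ is a zero of $\tilde P$, since $\sigma(\tau_j-L)Y(\tau_j)\ne0$. Put $\tilde\mu=\sum_i\tilde\phi_i\delta_{\tilde\tau_i}$.

We have
$$\frac{\tilde\ell}{\tilde PY}-\frac{\ell}{PY}=\frac{\tilde\ell\sigma(X-L)}{P\tilde P}.$$
Multiply by a polynomial $F$ of degree at most $2m-3$. The result is $O(X^{-2})$ at infinity, so its residues sum to zero. This says that $\int F\,d\tilde\mu=\int F\,d\mu$.

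Hence $\tilde\mu$ is a probability measure with the same moments as $\mu$ through degree $2m-3$. In particular, $Y$ is also its monic orthogonal polynomial of degree $m-1$. Moreover,
$$\int Y^2d\tilde\mu=\tilde\ell\sum_i\frac{Y(\tilde\tau_i)}{\tilde P'(\tilde\tau_i)}=\tilde\ell,$$
because the last sum is the leading coefficient of $Y$.

**Step 4: the new weights.** Evaluate all polynomials at $\tau=\tilde\tau_i$. There $P=\sigma(\tau-L)Y$, and
$$(1-\sigma)\tilde P'Y=(1-\sigma)(\tilde P'Y-\tilde PY')=W-\sigma Y^2.$$
So $W-\sigma Y^2=\ell/\tilde\phi_i$. Substituting into (B.3) and dividing by $\tau-L$ gives
$$d\ell\tau-(\tau-1)\frac{\ell}{\tilde\phi_i}=\sigma Y^2\{\Lambda-2\beta\sigma(\tau-L)+\tau-1\}.$$
By the choice of $\sigma$, the expression in braces equals $2\beta(1-\sigma)\tau$. Therefore
$$d\,\tilde\phi_i=1-\frac1{\tilde\tau_i}+2\beta\sigma\,\tilde\phi_i\frac{Y(\tilde\tau_i)^2}{\tilde\ell}.\tag{B.4}$$

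**Step 5: the generators.** Put $c=d/(1-d)$ and $\varepsilon=2\beta\sigma/(1-d)$, and define
$$A_{ij}=c(\phi_j-\delta_{ij}),\qquad \tilde A_{ij}=c(\tilde\phi_j-\delta_{ij})-\varepsilon\,\tilde\phi_j\frac{Y(\tilde\tau_i)Y(\tilde\tau_j)}{\tilde\ell}.$$
Since $\int Y\,d\tilde\mu=0$, both matrices have zero row sums, and $\phi A=\tilde\phi\tilde A=0$. Since $\varepsilon\to0$, all off-diagonal entries are positive far enough along the sequence. Fix such a $\beta$.

The definition of $\phi_i$ and identity (B.4) give
$$1-A_{ii}=\frac1{(1-d)\tau_i},\qquad 1-\tilde A_{ii}=\frac1{(1-d)\tilde\tau_i}.$$
Thus $q_i=(1-d)\tau_i$ and $\tilde q_i=(1-d)\tilde\tau_i$, which proves part 1.

For part 2, use the orthonormal polynomial bases of $L^2(\mu)$ and $L^2(\tilde\mu)$, indexed by the levels $0,\dots,m-1$. In these bases,
$$A=\operatorname{diag}(0,-c,\dots,-c,-c),\qquad \tilde A=\operatorname{diag}(0,-c,\dots,-c,-c-\varepsilon).$$
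The matrices $Q$ and $\tilde Q$ are tridiagonal. Their entries between levels at most $m-2$ coincide, because they involve only moments through degree $2m-3$.

The number $\phi\,\mathsf We$ is the $(0,0)$ entry of $\mathsf W$, which is a sum over paths from level $0$ back to level $0$. Only the factors $Q$ change the level, and they change it by at most one. A path with at most $2m-3$ such factors cannot reach level $m-1$ and return. The two sums therefore coincide term by term. ∎

### B.2. Completion of the proofs

For any $0<z\le q<1$, the parameters
$$\lambda_1=\lambda_2=\frac{z}{q(2q-z)},\qquad \lambda_3=\frac{2(q-z)}{q(2q-z)}$$
define the state $(1,1,z,q-z)$. For this state, (2) becomes
$$g(s,t)=s+t+z\,st\,\frac{1+q(s+t)/2}{1+(q-z/2)(s+t)+q(q-z)st}.\tag{B.5}$$
If all states have this form, both marginal processes are Poisson with unit rate.

*Theorem 1, $m\ge3$.* Take the generators of Proposition 2, with $z=q$ in every state. Then $G(s,t)=(s+t)I+stQ$. A word of weight at most $4m-5$ contains at most $2m-3$ factors $Q$. By Lemma 1, the two processes agree to order $4m-5$. Their sets of states are disjoint, so $k^*(m)\ge4m-4$.

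*Theorem 2.* Take the same generators, with one value $z>0$ for all states, smaller than every $q_i$ and $\tilde q_i$. Every state then has a common shock. By (B.5), $G_\nu$ is a polynomial in $Q$ of degree at most $\max(|\nu|-2,0)$, with the same coefficients for both processes. A word of weight at most $2m-1$ thus has degree at most $2m-3$ in $Q$, and the processes agree to order $2m-1$. They have different states, so their laws differ by Appendix A.

*Theorem 1, $m=2$.* Use (B.5) with $z=1/20$ in both states. Take $q_1,q_2$ to be the roots of
$$40X^2-35X+7\quad\text{for one process},\qquad 80X^2-48X+3\quad\text{for the other}.$$
The four roots are different and lie in $(1/20,1)$.

The matrices $G_\nu$ with $|\nu|\le2$ are scalar. A word of weight at most $4$ therefore contains at most one nonscalar $G_\nu$, and this is a polynomial in $Q$ of degree at most two. Since $\phi A=0$ and $Ae=0$, the value of the word depends only on $\phi Qe$ and $\phi Q^2e$.

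Put $\Sigma=q_1+q_2$ and $\Pi=q_1q_2$. From $\phi_i\propto q_i/(1-q_i)$ we get
$$\phi Qe=\frac{\Sigma^2-2\Pi-\Sigma\Pi}{\Sigma-2\Pi},\qquad \phi Q^2e=\Sigma\,\phi Qe-\Pi.$$
Both $(\Sigma,\Pi)=(7/8,7/40)$ and $(\Sigma,\Pi)=(3/5,3/80)$ give $\phi Qe=1/2$ and $\phi Q^2e=21/80$. The two processes agree to order $4$, so $k^*(2)\ge5$. ∎
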